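# Rank dependent $k$-step analysis of Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soussen, Gribonval, Idier and Herzet proved that Tropp's Exact Recovery Condition (ERC) characterizes $k$-step recovery by Orthogonal Least Squares (OLS) from one data vector. We extend their theorem to jointly sparse data of any rank $r$, processed by the rank aware form of OLS. The resulting conditions equal the ERC for $r=1$, weaken as $r$ grows, and reduce to linear independence for $r=k$. They are coNP-hard to test for $r=2$, but a semidefinite program locates the critical rank within a factor $2+2\pi$. We deduce that all inputs of rank $r$ are recovered when the coherence is below $1/(2k-r)$, which no algorithm can improve. For nondegenerate inputs, coherence below $r/((r+1)k-r)$ suffices. We also improve the known restricted isometry condition. The last two bounds are optimal whenever $r$ is odd or $k$ is even.

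**Index Terms.** Exact recovery condition; Orthogonal Least Squares; joint sparsity; rank awareness; coherence; restricted isometry.

## I. Introduction

Orthogonal Least Squares (OLS) builds a support one atom at a time. It projects the data and the atoms away from the atoms already chosen, and then takes the atom making the smallest angle with the residual. When several data vectors share a support, their residuals span a subspace, and the same rule applies to the angle with this subspace. This algorithm is known as rank aware order recursive matching pursuit [3], as orthogonal subspace matching pursuit [4], and as the single selection case of signal space matching pursuit [5]. We call it RA-OLS. On data of rank one, it is OLS.

### A. Main objective of the paper

The main theorem of [1] states that OLS recovers every vector on a given support of size $k$ in $k$ steps if and only if Tropp's ERC [2] holds. For data of rank one, the hypothesis therefore cannot be weakened. For data of rank $k$, it is enough that no wrong atom lies in the span of the true ones [3]. Our objective is a theorem for every rank which contains both statements, together with a measure of what the rank gains.

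### B. Existing results

For a single vector, the ERC follows from the coherence bound $\mu<1/(2k-1)$ [2], which is sharp [10]. Herzet *et al.* [8] extended the analysis of [1] to partially known supports. Kim, Wang and Shim [7] found the optimal restricted isometry condition of order $k+1$ for OLS with normalized atoms.

For several vectors, Davies and Eldar [3] showed that simultaneous Orthogonal Matching Pursuit and mixed norm minimization gain nothing from the rank in the worst case. They analyzed a single rank aware selection, noted that the ERC is no longer necessary for it, and proved recovery at full rank. Lee, Bresler and Junge [4] gave restricted isometry guarantees for intermediate ranks under a row nondegeneracy assumption, which we borrow. Under that assumption, the best $k$-step guarantee for RA-OLS known to us is that of Kim *et al.* [5], [6]:

$$\delta_{k+1}<\frac{\sqrt r}{\sqrt{k+r/4}+\sqrt{r/4}}. \tag{1}$$

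Failure can occur at $\delta_{k+1}=\sqrt{r/k}$ [6]. We are not aware of a necessary and sufficient $k$-step condition, or of a sharp bound, for $1<r<k$.

### C. Generalization of the exact recovery condition

Our results are the following.

- A condition $\mathrm{ERC}_r$ is necessary and sufficient for correct selection from all residuals of rank at least $r$. It ensures $k$-step recovery of nondegenerate inputs (Theorem 2). The case $r=1$ is the main theorem of [1].
- Recovery of all inputs of rank $r$, degenerate or not, is characterized as well (Theorem 3).
- A semidefinite program determines, up to a universal factor, the rank from which $\mathrm{ERC}_r$ holds (Theorem 4).
- We obtain coherence and restricted isometry thresholds with matching examples (Theorems 5 and 6, Proposition 2).

For instance, if $r=0.9k$ with $k$ even, (1) requires $\delta_{k+1}<0.6$ and the known failure occurs near $0.95$. We show that the threshold is exactly $0.9$.

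### D. Organization of the paper

Section II fixes the setting. Section III presents the recovery conditions, and Section IV evaluates them. The longer proofs are in the appendices.

## II. Notations and prerequisites

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\cdot^t$ for transposition, $\cdot^\dagger$ for the pseudo-inverse and $\preceq$ for the semidefinite order. The orthogonal projector on a subspace $U$ is $P_U$, and $\mathbf 1$ is the vector of ones.

### A. Subset selection

The dictionary $A=[a_1,\dots,a_n]$ has unit columns. We fix a support $Q^\star$ of size $k<n$ and always assume that $A_{Q^\star}$ has full column rank. Let $V=\mathrm{span}(A_{Q^\star})$. The atoms indexed by $Q^\star$ are *true*. The others are *wrong* and are indexed by $j$.

An *input* is a matrix $Y=A_{Q^\star}X$ with any number of columns. It has the same rank as $X$.

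**Definition 1** ([4], [5]). An input of rank $r$ is *nondegenerate* if any $r$ nonzero rows of $X$ are linearly independent.

All inputs of rank $1$ or $k$ are nondegenerate. So is $A_{Q^\star}X$ for almost every $X\in\mathbb R^{k\times r}$.

### B. The RA-OLS algorithm

Let $Q\subsetneq Q^\star$ have size $q$. Let $P_Q$ be the projector on $\mathrm{span}(A_Q)$ and $P_Q^\perp=I-P_Q$. As in [1], we set $\tilde a_i=P_Q^\perp a_i$ and $\tilde b_i=\tilde a_i/\|\tilde a_i\|$, with $\tilde b_i=0$ if $\tilde a_i=0$. A superscript $Q$ is added when needed. The vectors $\tilde b_i$, $i\in Q^\star\setminus Q$, form a basis $\tilde B$ of $V_Q=P_Q^\perp V$.

The residual space is $U_Q=\mathrm{span}(P_Q^\perp Y)\subseteq V_Q$. Its dimension is the rank of the rows of $X$ outside $Q$. RA-OLS starts from $Q=\emptyset$ and, while $U_Q\neq\{0\}$, adds an index

$$\ell\in\arg\max_{i\notin Q}\|P_{U_Q}\tilde b_i\|. \tag{2}$$

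We call $\|P_{U_Q}\tilde b_i\|$ the *score* of $a_i$.

### C. Definition of successful recovery

Following [1], [2], a tie for the maximum that involves a wrong atom counts as a wrong selection. Ties among true atoms are broken arbitrarily. RA-OLS *succeeds* if it selects no wrong atom. Its residual then vanishes after at most $k$ iterations.

## III. Overview of the recovery analysis

### A. The condition for a single vector

**Theorem 1** ([1, Theorem 2]). *If $\max_{j\notin Q^\star}\|A_{Q^\star}^\dagger a_j\|_1<1$ (the ERC), then OLS succeeds for every $y\in V$. Otherwise its first selection is wrong for some $y\in V$.*

### B. Main theorem

For $1\le r\le k$, consider the worst case of the rank aware selection of [3]:

$$F^{(r)}(a_j)=\max_{U\subseteq V,\ \dim U=r}\ \frac{\|P_Ua_j\|}{\max_{i\in Q^\star}\|P_Ua_i\|}.$$

The denominator is positive, and the maximum is attained by compactness. We define

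$$\max_{j\notin Q^\star}F^{(r)}(a_j)<1. \tag{$\mathrm{ERC}_r$}$$

This condition involves the original atoms only. It nevertheless controls all the projected and renormalized dictionaries that the algorithm meets.

**Theorem 2 [Exact recovery condition of rank $r$].** *Let $1\le r\le k$.*

*(a) $\mathrm{ERC}_r$ holds if and only if (2) selects a true atom for every input and every $Q\subsetneq Q^\star$ with $\dim U_Q\ge r$.*

*(b) If $\mathrm{ERC}_r$ holds, RA-OLS succeeds for every nondegenerate input of rank at least $r$.*

*(c) If $\mathrm{ERC}_r$ fails, the first selection is wrong for some input of rank $r$. If $\max_jF^{(r)}(a_j)>1$, this input can be chosen nondegenerate.*

By Lemma 1 below, $\mathrm{ERC}_1$ is the ERC, so Theorem 1 is the case $r=1$.

**Example 1.** Let the true atoms be orthonormal, and suppose that $|\langle a_i,a_j\rangle|=\beta$ for all $i\in Q^\star$. Then $F^{(1)}(a_j)=k\beta$. Since $\sum_i\|P_Ua_i\|^2=r$ and $\|P_Ua_j\|^2\le k\beta^2$, we have $F^{(r)}(a_j)\le F^{(1)}(a_j)/\sqrt r$. In this case Tropp's factor only has to be below $\sqrt r$.

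### C. Main concepts

For $Q\subsetneq Q^\star$ and $1\le r\le k-q$, let

$$F_Q^{(r)}(a_j)=\max_{U\subseteq V_Q,\ \dim U=r}\ \frac{\|P_U\tilde b_j\|}{\max_{i\in Q^\star\setminus Q}\|P_U\tilde b_i\|}.$$

Thus $F_\emptyset^{(r)}=F^{(r)}$.

**Lemma 1.** *$F_Q^{(r)}(a_j)$ is nonincreasing in $r$. Its extreme values are $F_Q^{(1)}(a_j)=\|\tilde B^\dagger\tilde b_j\|_1$ and $F_Q^{(k-q)}(a_j)=\|P_{V_Q}\tilde b_j\|$.*

*Proof.* Replacing $U$ by a subspace of $U$ containing $P_U\tilde b_j$ preserves the numerator and does not increase the denominator. For $y\in V_Q$ we have $\langle y,\tilde b_j\rangle=\langle\tilde B^ty,\tilde B^\dagger\tilde b_j\rangle$, and $\tilde B^ty$ ranges over $\mathbb R^{k-q}$. The duality of $\ell_1$ and $\ell_\infty$ gives the value at $r=1$. For $r=k-q$, the only choice is $U=V_Q$, and the denominator is 1. ∎

In particular $\mathrm{ERC}_1\Rightarrow\dots\Rightarrow\mathrm{ERC}_k$, and $\mathrm{ERC}_k$ says that no wrong atom lies in $V$. The next lemma links successive iterations.

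**Lemma 2.** *Let $Q\subseteq Q'\subsetneq Q^\star$, $1\le r\le k-|Q'|$ and $\chi=\|P_{Q'}\tilde b_j^Q\|$. Then*

$$\chi^2+(1-\chi^2)\,F_{Q'}^{(r)}(a_j)^2\le F_Q^{(r)}(a_j)^2. \tag{3}$$

*Consequently, $F_Q^{(r)}(a_j)<1$ implies $F_{Q'}^{(r)}(a_j)\le F_Q^{(r)}(a_j)$.*

For $r=1$, the last sentence is the OLS part of [1, Lemma 2], and (3) makes it quantitative. The proof in [1] uses a recursion on the coordinates of $\tilde B^\dagger\tilde b_j$. Ours turns a residual space at a late iteration into an input for an earlier one.

### D. Necessary and sufficient condition for arbitrary inputs

A degenerate input may lose one unit of rank per iteration. The exact condition accounts for this loss.

**Theorem 3 [Recovery of all inputs of rank $r$].** *RA-OLS succeeds for every input of rank at least $r$ if and only if*

$$F_Q^{(r-q)}(a_j)<1\quad\text{for all } j\notin Q^\star\text{ and all }Q\subset Q^\star\text{ of size }q\le r-1. \tag{4}$$

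*If (4) is violated, RA-OLS fails for an input of rank exactly $r$.*

This theorem also reduces to Theorem 1 for $r=1$. Lemma 2 and Theorems 2 and 3 are proved in Appendix A.

## IV. Evaluation of the recovery conditions

### A. Evaluation for a given dictionary

Let $r^\star\in\{0,\dots,k\}$ be the number of ranks for which $\mathrm{ERC}_r$ fails. Then $\mathrm{ERC}_r$ holds exactly when $r>r^\star$. A formula as simple as Tropp's should not be expected for $r^\star$.

**Proposition 1.** *Deciding $\mathrm{ERC}_2$ from a rational Gram matrix $A^tA$ is coNP-hard, even with one wrong atom.*

A convex substitute is available. Let $\rho=\max_{j\notin Q^\star}\rho_j$, where

$$\rho_j=\max\{\mathrm{tr}\,M:\ 0\preceq M\preceq P_V,\ \ a_i^tMa_i\le a_j^tMa_j\ \text{ for all } i\in Q^\star\}. \tag{5}$$

In an orthonormal basis of $V$, this is a semidefinite program over $k\times k$ matrices.

**Theorem 4 [Semidefinite recovery condition].** *For every dictionary and support,*
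$$r^\star\le\rho\le(2+2\pi)\,r^\star .$$

Thus $r>\rho$ guarantees recovery of all nondegenerate inputs of rank $r$. This test is exact for $r=1$, since $\rho<1$ if and only if the ERC holds. Both results are proved in Appendix B.

### B. Coherence conditions

Let $\mu=\max_{i\ne l}|\langle a_i,a_l\rangle|$.

**Theorem 5 [Coherence thresholds].** *Let $1\le r\le k$.*

*(a) If $\mu<\dfrac{r}{(r+1)k-r}$, then $\mathrm{ERC}_r$ holds.*

*(b) If $\mu<\dfrac1{2k-r}$, then RA-OLS succeeds for every input of rank at least $r$.*

Part (a) replaces the classical bound $k<\frac12(1+1/\mu)$ by

$$k<\frac r{r+1}\Big(1+\frac1\mu\Big).$$

The hypothesis of (b) is the coherence form of the uniqueness condition of Chen and Huo [9]. A greedy algorithm therefore succeeds in that whole range. The proof is in Appendix C.

### C. Restricted isometry conditions

Let $\delta$ be the least number such that, for every wrong atom, the Gram matrix of $[A_{Q^\star},a_j]$ has its spectrum in $[1-\delta,1+\delta]$. This is the weak-1 isometry constant of [4]. It is at most the usual constant $\delta_{k+1}$. Define

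$$\Delta(k,r)=\begin{cases}r/k,& k\le 2r-1,\\[4pt] \dfrac{\sqrt{(r-1)^2+4kr}-(r-1)}{2k},&k\ge2r,\end{cases}$$

with three exceptions:

$$\Delta(2,1)=\tfrac23,\qquad\Delta(3,1)=\tfrac47,\qquad\Delta(4,2)=\tfrac{13+8\sqrt2}{41}.$$

**Theorem 6 [Restricted isometry thresholds].**

*(a) If $\delta<\Delta(k,r)$, then $\mathrm{ERC}_r$ holds.*

*(b) If $r\le k-2$ and $\delta<\Delta(k-r+1,1)$, then RA-OLS succeeds for every input of rank at least $r$.*

The values $\Delta(k,1)$ are those of [7]. The bound (1) is the positive root of $kx^2+rx-r$. This polynomial is positive at $\Delta(k,r)$, so (a) strictly improves (1) for every $(k,r)$. The proof is in Appendix D.

### D. Examples where the thresholds are reached

**Proposition 2.** *The constants in Theorems 5(b) and 6(b) cannot be increased. If $r$ is odd or $k$ is even, any larger constant in Theorem 5(a) or 6(a) admits a dictionary on which RA-OLS fails for a nondegenerate input of rank $r$.*

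*Proof.*

*Theorem 5(b).* We use a regular simplex, in the spirit of [3, Theorem 2], [8] and [10]. Take $n=2k-r+1$ unit atoms with all mutual inner products equal to $-1/(2k-r)$. Their sum is zero, and any $n-1$ of them are independent. Let $Q^\star=\{1,\dots,k\}$ and

$$Y=[a_1,\dots,a_{r-1},\ a_r+\dots+a_k].$$

This input of rank $r$ is also represented on $\{1,\dots,r-1,k+1,\dots,n\}$, which has $k$ elements. Neither representation has a zero row, so no algorithm can succeed for both supports. For $r=k$, the example has $\mu=1/k$ and $\delta=1$, which also settles Theorems 5(a) and 6(a) in that case.

*A common construction for $r<k$.* Let $\Pi$ be the real projector on the Fourier modes of $\mathbb R^k$ with the following frequencies:

- $0,\pm1,\dots,\pm\frac{r-1}2$ if $r$ is odd;
- $0,\pm1,\dots,\pm\frac{r-2}2$ and $\frac k2$ if $r$ and $k$ are even.

It has rank $r$ and constant diagonal $r/k$, and $\Pi\mathbf 1=\mathbf 1$. With $J=\mathbf 1\mathbf 1^t/k$, take one wrong atom and prescribe

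$$G=A_{Q^\star}^tA_{Q^\star}=\lambda J+\theta(\Pi-J)+\theta'(I-\Pi),\qquad A_{Q^\star}^ta_j=\gamma\mathbf 1/\sqrt k,$$

where $\lambda,\theta,\theta'>0$ and $\lambda+(r-1)\theta+(k-r)\theta'=k$. The full Gram matrix has unit diagonal. Its eigenvalues are $\theta$ (if $r>1$), $\theta'$, and those of $\left[\begin{smallmatrix}\lambda&\gamma\\ \gamma&1\end{smallmatrix}\right]$.

For $U=\mathrm{span}(A_{Q^\star}\Pi)$ we have $P_U=A_{Q^\star}\Pi G^{-1}A_{Q^\star}^t$, whence

$$\|P_Ua_i\|^2=\frac{\lambda+(r-1)\theta}k\quad(i\in Q^\star),\qquad\|P_Ua_j\|^2=\frac{\gamma^2}\lambda. \tag{6}$$

By Theorem 2(c), it suffices to make the second quantity strictly larger than the first.

*Theorem 5(a).* Let $r/((r+1)k-r)<\mu\le1/k$. Take $\lambda=1+\mu-k\mu$, $\theta=\theta'=1+\mu$ and $\gamma=-\mu\sqrt k$. The full Gram matrix is $(1+\mu)I-\mu\mathbf 1\mathbf 1^t\succeq0$. The required inequality simplifies to $(r+1)k\mu>r(1+\mu)$, which holds.

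*Theorem 6(a).* Let $\Delta(k,r)<\delta<1$.

If $k\le2r-1$, take $\lambda=1$, $\gamma=\delta$, $\theta'=1+\delta$ and $\theta=1-(k-r)\delta/(r-1)$. The spectrum lies in $[1-\delta,1+\delta]$, and the required inequality is $(k\delta-r)(1+\delta)>0$.

If $k\ge2r$, take $\lambda=\lambda^\star$ from Lemma 5 in Appendix D, $\theta=1-\delta$ and $\gamma^2=\delta(\lambda-1+\delta)$. Then

$$\theta'=1+\frac{1-\lambda+(r-1)\delta}{k-r}\in[1,1+\delta],$$

and the $2\times2$ block has eigenvalues $1-\delta$ and $\lambda+\delta\in[1,1+\delta]$. The required inequality is $\varphi_{k,r}(\delta,\lambda^\star)>0$, which Lemma 5 provides.

*Theorem 6(b).* Take the last example with parameters $(k-r+1,1)$. Add a set $Q$ of $r-1$ orthonormal true atoms, orthogonal to all the others. This leaves $\delta$ unchanged, and $F_Q^{(1)}(a_j)>1$ violates (4). ∎

**Remark 1.** For $1<r<k$, the simplex example satisfies $\mathrm{ERC}_r$ by Theorem 5(a), although an input of rank $r$ is not recovered. Nondegeneracy therefore cannot be removed from Theorem 2(b). Unlike in the single vector case, the first iteration does not decide recovery of all inputs of rank $r$.

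## V. Conclusions

The ERC theorem for OLS is the first member of a family indexed by the rank of the data. Inequality (3) reduces recovery of nondegenerate inputs to a condition on the original atoms, and recovery of arbitrary inputs to the first $r$ iterations. The gain from the rank can be certified by a semidefinite program or read from explicit thresholds.

Our analysis is limited to noise-free data. We have not shown that Theorems 5(a) and 6(a) are optimal when $r$ is even and $k$ is odd. The restricted isometry threshold for arbitrary inputs of rank $k-1\ge2$ also remains open.

## Appendix A. Necessary and sufficient conditions of exact recovery

### A. From quadratic forms to subspaces

**Lemma 3.** *Let $M\succeq0$ have its range in $V$, and suppose that $f=(a_j^tMa_j)^{1/2}>0$. Then $y=Ma_j/f\in V$ satisfies*
$$\langle y,a_j\rangle=f,\qquad yy^t\preceq M,\qquad\|y\|^2\le\|M\|.$$
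*If $W$ is a subspace orthogonal to $y$ and $U=\mathrm{span}(y)\oplus W$, then*
$$\|y\|^2P_U=yy^t+\|y\|^2P_W. \tag{7}$$

*Proof.* The Cauchy–Schwarz inequality gives $(v^tMa_j)^2\le f^2\,v^tMv$ for all $v$. This is $yy^t\preceq M$, and it implies $\|y\|^2\le\|M\|$. The two identities are immediate. ∎

*Proof of Lemma 2.* If $\tilde b_j^Q=0$, both sides of (3) vanish. Otherwise we replace the atoms by the unit vectors $\tilde b_i^Q$, so that we may assume $Q=\emptyset$. Tildes now refer to $Q'$.

Let $\tilde U\subseteq V_{Q'}$ attain $F_{Q'}^{(r)}(a_j)$, and let $c=\max_{i\in Q^\star\setminus Q'}\|P_{\tilde U}\tilde b_i\|\in(0,1]$. Set

$$M=P_{Q'}+c^{-2}P_{\tilde U}.$$

For every atom,
$$a_i^tMa_i=\|P_{Q'}a_i\|^2+\|\tilde a_i\|^2\,\|P_{\tilde U}\tilde b_i\|^2/c^2 .$$
Hence $a_i^tMa_i\le1$ for all $i\in Q^\star$, including $i\in Q'$. Moreover, $f^2=a_j^tMa_j$ is the left side of (3). We may assume $f>0$.

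Choose $W\subseteq\tilde U\cap a_j^\perp$ of dimension $r-1$, and let $M_0=M-c^{-2}P_W$. Then $0\preceq M_0\preceq c^{-2}I$, the range of $M_0$ is orthogonal to $W$, and $a_j^tM_0a_j=f^2$. Apply Lemma 3 to $M_0$. The subspace $U=\mathrm{span}(y)\oplus W\subseteq V$ has dimension $r$, and

$$yy^t\ \preceq\ \|y\|^2P_U\ \preceq\ M_0+c^{-2}P_W=M.$$

Thus $\|y\|\,\|P_Ua_j\|\ge f$, while $\|y\|\,\|P_Ua_i\|\le1$ for all true atoms. This gives $F^{(r)}(a_j)\ge f$, which is (3).

Finally, if $F=F_Q^{(r)}(a_j)<1$, then (3) gives $\chi<1$ and $F_{Q'}^{(r)}(a_j)^2\le(F^2-\chi^2)/(1-\chi^2)\le F^2$. ∎

### B. Proof of Theorem 2

Assume $\mathrm{ERC}_r$ and $d=\dim U_Q\ge r$. Lemmas 1 and 2 give

$$F_Q^{(d)}(a_j)\le F_Q^{(r)}(a_j)\le F^{(r)}(a_j)<1$$

for every wrong atom, so (2) selects a true atom. This is the direct part of (a).

For (b), let the input be nondegenerate of rank $r'\ge r$. Suppose that $Q\subsetneq Q^\star$ has been selected and that $U_Q\ne\{0\}$. Let $T\neq\emptyset$ index the nonzero rows of $X$ outside $Q$.

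- If $|T|\ge r'$, then $\dim U_Q=r'$ and (a) applies.
- If $|T|<r'$, these rows are independent, because they can be completed to $r'$ nonzero rows. Then $U_Q=\mathrm{span}\{\tilde a_i:i\in T\}$, so a true atom has score 1. Every wrong atom has a smaller score, since $\mathrm{ERC}_r$ implies $a_j\notin V$.

By induction, only true atoms are selected.

If $\mathrm{ERC}_r$ fails, take $Y=A_{Q^\star}X$, with $X\in\mathbb R^{k\times r}$, spanning a subspace that attains $F^{(r)}(a_j)\ge1$. The first selection is then wrong, which also proves the converse in (a). A strict inequality persists under small perturbations of $X$, and the matrices whose $r\times r$ minors are all nonzero are dense. This proves (c). ∎

### C. Proof of Theorem 3

Assume (4). Suppose that $Q\subsetneq Q^\star$ has been selected and that $d=\dim U_Q\ge1$. Deleting $q$ rows lowers the rank by at most $q$, so $d\ge s=\max(1,r-q)$. Choose $Q_0\subseteq Q$ of size $r-s$. By (4) and Lemmas 1 and 2,

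$$F_Q^{(d)}(a_j)\le F_Q^{(s)}(a_j)\le F_{Q_0}^{(s)}(a_j)<1.$$

The next selection is therefore true.

Conversely, let $\tilde U$ attain $F_Q^{(r-q)}(a_j)\ge1$. If $a_j\in V$, any input of rank $r$ whose span contains $a_j$ fails at the first iteration. Assume now $a_j\notin V$, and take an input spanning $U=\mathrm{span}(A_Q)\oplus\tilde U$. For $i\in Q^\star\setminus Q$,

$$\|P_{\tilde U}\tilde b_i^Q\|\le\|P_{\tilde U}\tilde b_j^Q\|<1,$$

so $a_i\notin U$. While the current support is a proper subset of $Q$, the remaining atoms of $Q$ have score 1, and atoms outside $U$ have smaller scores. The algorithm therefore either selects a wrong atom or reaches $Q$. In the latter case the residual space is $\tilde U$, and the next selection is wrong. ∎

## Appendix B. Computation of the critical rank

### A. Proof of Proposition 1

We reduce from MAX-CUT, which is NP-complete [13]. The instance is a graph with $N\ge2$ vertices, $e$ edges and adjacency matrix $B$, together with an integer $\kappa\ge1$. Put

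$$\varepsilon=N^{-4},\qquad H=(I+\varepsilon B)^{-1},\qquad\tau=N+\varepsilon(4\kappa-2e)>1 .$$

We have $H=I-\varepsilon B+\varepsilon^2B^2H$, $\|B\|\le N$ and $0\prec H\preceq\frac87I$. For a sign vector $s$ defining a cut of size $\mathrm{cut}(s)$, it follows that

$$s^tHs=N+\varepsilon\,(4\,\mathrm{cut}(s)-2e+\theta_s),\qquad0\le\theta_s<1.$$

By convexity, a cut of size at least $\kappa$ exists if and only if

$$\max_{s\in[-1,1]^N}s^tHs\ge\tau. \tag{8}$$

Take two true atoms $a_1,a_2$ with inner product $2/\tau-1$. Take $N$ further true atoms, orthogonal to both, with Gram matrix $I+\varepsilon B$ and span $V'$. Since $\|(a_1+a_2)/2\|^2=1/\tau<1$, there is a unit atom $a_j$ with $P_Va_j=(a_1+a_2)/2$. The full Gram matrix is rational and computable in polynomial time.

A vector of $V'$ whose correlations with the last $N$ true atoms form the vector $s$ has squared norm $s^tHs$. Hence (8) says that some unit vector $y\in V'$ has all these correlations at most $\tau^{-1/2}$ in modulus.

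If such a $y$ exists, the plane $\mathrm{span}(a_1+a_2,y)$ gives score $\tau^{-1/2}$ to $a_1,a_2,a_j$ and no larger score to the other atoms. So $\mathrm{ERC}_2$ fails.

Conversely, suppose that $a_j$ has the largest score $c$ on a plane $U\subseteq V$. Then $0<c\le\tau^{-1/2}$. Since $P_Ua_j$ is the midpoint of $P_Ua_1$ and $P_Ua_2$, strict convexity forces these three vectors to coincide. A unit vector $y\in U$ orthogonal to them is orthogonal to $a_1$ and $a_2$, so it lies in $V'$. Its correlations are at most $c$ in modulus, and (8) holds. ∎

### B. Proof of Theorem 4

We use the $\pi/2$ inequality of Grothendieck type due to Rietz [11] and Nesterov [12]. If $B,C\succeq0$ and $d_i=\sqrt{C_{ii}}$, then

$$\max_{|s_i|\le d_i}s^tBs\ge\tfrac2\pi\,\mathrm{tr}(BC). \tag{9}$$

To see this, let $\gamma$ be a centered Gaussian vector with covariance $C$, and let $s_i=d_i\,\mathrm{sgn}\,\gamma_i$. The covariance of $s-\sqrt{2/\pi}\,\gamma$ equals $\mathrm{Cov}(s)-\frac2\pi C$, which is therefore positive semidefinite.

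Fix $j$, and let $p$ be the number of ranks $r$ with $F^{(r)}(a_j)\ge1$. It suffices to prove $p\le\rho_j\le(2+2\pi)p$.

If $p=0$, the triangle inequality shows that every feasible $M$ satisfies

$$\max_{i\in Q^\star}a_i^tMa_i\le a_j^tMa_j\le\|A_{Q^\star}^\dagger a_j\|_1^2\,\max_{i\in Q^\star}a_i^tMa_i .$$

Since $\|A_{Q^\star}^\dagger a_j\|_1<1$, we get $M=0$ and $\rho_j=0$.

Let $p\ge1$. The projector on a subspace attaining $F^{(p)}(a_j)$ is feasible, so $\rho_j\ge p$. Suppose that $\rho_j>(2+2\pi)p$, and set $N=2p$. Then $N<\rho_j\le k$.

Let $M$ be optimal in (5). It is nonzero, so $f^2=a_j^tMa_j>0$. Take $y$ from Lemma 3 and put $M_1=M-yy^t$. Then $\|y\|\le1$ and

$$0\preceq M_1\preceq P_V,\qquad\mathrm{tr}\,M_1\ge\rho_j-1,\qquad d_i^2:=a_i^tM_1a_i\le f^2-\langle y,a_i\rangle^2\quad(i\in Q^\star).$$

Consider the compact set $K=\{w\in V:|\langle w,a_i\rangle|\le d_i\text{ for all }i\in Q^\star\}$. Let $L\subset V$ have dimension at most $N-1$. Apply (9) with

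$$C=A_{Q^\star}^tM_1A_{Q^\star},\qquad B=A_{Q^\star}^\dagger(I-P_L)(A_{Q^\star}^\dagger)^t .$$

We obtain a vector $w=(A_{Q^\star}^\dagger)^ts\in K$ such that

$$\mathrm{dist}(w,L)^2\ge\tfrac2\pi\,\mathrm{tr}\big((I-P_L)M_1\big)\ge\tfrac2\pi(\rho_j-N)\ge4p. \tag{10}$$

In particular, $K$ contains $N$ independent vectors.

As in the construction of an Auerbach basis, choose $w_1,\dots,w_N\in K$ whose Gram matrix $\Gamma$ has maximal determinant. By (10) and maximality, each $w_l$ is at squared distance at least $4p$ from the span of the others. This squared distance equals $1/(\Gamma^{-1})_{ll}$, so $\mathrm{tr}\,\Gamma^{-1}\le1/2$. If $\lambda_1\ge\dots\ge\lambda_{2p}$ are the eigenvalues of $\Gamma$, then $p/\lambda_{p+1}\le1/2$, that is, $\lambda_{p+1}\ge N$.

The matrix $\Sigma=N^{-1}\sum_lw_lw_l^t$ thus has $p+1$ eigenvalues at least 1. The span of the corresponding eigenvectors contains a subspace $W\perp y$ of dimension $p$. For true atoms, $\|P_Wa_i\|^2\le a_i^t\Sigma a_i\le d_i^2$. With $U=\mathrm{span}(y)\oplus W$, (7) gives

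$$\|y\|^2\|P_Ua_i\|^2\le\langle y,a_i\rangle^2+d_i^2\le f^2\le\|y\|^2\|P_Ua_j\|^2 .$$

Hence $F^{(p+1)}(a_j)\ge1$, which contradicts the definition of $p$. ∎

## Appendix C. Proof of the coherence conditions

### A. Proof of Theorem 5(a)

Let $\mu_0=r/((r+1)k-r)$ and $\alpha=r/(r+1)$, so that $\mu_0/(1+\mu_0)=\alpha/k$. We write $\mathbb E$ for the average over $i\in Q^\star$. Suppose that $\mu<\mu_0$ and that, for some $U\subseteq V$ of dimension $r$, we have $\|P_Ua_j\|\ge\|P_Ua_i\|$ for all true atoms. We derive incompatible lower and upper bounds on one quantity $R$.

*1) Normalization.* Let the columns of $A_{Q^\star}X$ be an orthonormal basis of $U$. Put $G=A_{Q^\star}^tA_{Q^\star}$ and $Z=GX$, and let $x_i,z_i\in\mathbb R^r$ be the rows of $X$ and $Z$. Then

$$Z^tX=I,\qquad\|z_i\|=\|P_Ua_i\|,\qquad\|P_Ua_j\|=\Big\|\sum_i\langle a_i,a_j\rangle x_i\Big\|.$$

The maximum $\omega>0$ of $\|\sum_is_ix_i\|$ over $s\in[-1,1]^k$ is attained at a sign vector. After changing signs of atoms and rotating the basis, we may assume that $\sum_ix_i=\omega e_1$, where $e_1$ is the first coordinate vector. The first coordinate of each $x_i$ is nonnegative, since otherwise reversing its sign would give a longer sum. Also, $\|z_i\|\le\mu\omega<\mu_0\omega$.

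Write $G=(1+\mu_0)(I-\frac\alpha k\Omega)$. The matrix $\Omega$ is symmetric, with $\Omega_{ii}=1$ and $\Omega_{il}=-G_{il}/\mu_0$ for $i\ne l$. Thus $|\Omega_{il}|\le1$. Multiply $X$ by $k/(\alpha\omega)$ and $Z$ by $1/(\mu_0\omega)$. With $w_i=\frac\alpha k\sum_l\Omega_{il}x_l$, we now have

$$x_i=z_i+w_i,\qquad\|z_i\|<1,\qquad\|w_i\|\le1,\qquad\alpha\,\mathbb Ex=e_1, \tag{11}$$

and $\mathbb E[zx^t]$ is a multiple of the identity. The bound on $w_i$ follows from the definition of $\omega$.

Separate the first coordinate from the other $r-1$:

$$x_i=(\xi_i,\eta_i),\qquad z_i=(u_i,v_i),\qquad w_i=(1-g_i,h_i).$$

Set $\nu_i=\|h_i\|$ and $d_i=u_i-1/r$. The symmetric matrix $D=\frac\alpha k(\mathbf 1\mathbf 1^t-\Omega)$ has nonnegative entries, and $w_i=e_1-\sum_lD_{il}x_l$. Hence

$$g=D\xi\ge0,\qquad h=-D\eta,\qquad(1-g_i)^2+\nu_i^2\le1. \tag{12}$$

Averaging $\xi=u+1-g$ and using $\mathbb E\xi=1+1/r$ gives $\mathbb Ed=\mathbb Eg$. Define $R=\mathbb E\langle v,h\rangle$.

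*2) Lower bound.* Since $\mathbb E[zx^t]$ is scalar, $\mathbb E\langle v,\eta\rangle=(r-1)\mathbb E[u\xi]$. Using $h=\eta-v$ and $\|v_i\|^2<1-u_i^2$, we get

$$R>\mathbb E\big[ru^2+(r-1)u-1-(r-1)ug\big].$$

Now $ru^2+(r-1)u-1=rd^2+(r+1)d$ and $\mathbb Ed=\mathbb Eg$. Therefore

$$R>\mathbb E\big[rd^2+g\,(r+1-(r-1)u)\big]. \tag{13}$$

For $r=1$ we have $R=0$, and (13) is already a contradiction. From now on, $r\ge2$.

*3) Upper bound.* Let $\bar v=\mathbb Ev$ and $v^\circ_i=v_i-\bar v$. Since $\mathbb E\eta=0$, we have $\mathbb Eh=-\bar v$, and so

$$R=-\mathbb E\langle v^\circ,D\eta\rangle-\|\bar v\|^2 .$$

By radial truncation, write $\eta_i=\eta_i'+\eta_i''$ with $\|\eta_i'\|\le\xi_i$ and

$$\|\eta_i''\|=(\|\eta_i\|-\xi_i)_+\le(\nu_i+g_i-u_i)_+ .$$

The inequality uses $\|\eta_i\|\le1+\nu_i$.

Because $D$ has nonnegative entries, $\|(D\eta')_i\|\le(D\xi)_i=g_i$. Thus

$$-\mathbb E\langle v^\circ,D\eta'\rangle-\|\bar v\|^2\le(1+\|\bar v\|)\,\mathbb Eg-\|\bar v\|^2\le\mathbb Eg+\tfrac14(\mathbb Eg)^2\le\mathbb E\big[g+\tfrac14d^2\big].$$

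Because $v^\circ$ has mean zero, $Dv^\circ=-\frac\alpha k\Omega v^\circ$. It follows that

$$\|(Dv^\circ)_i\|\le\alpha\,\mathbb E\|v^\circ\|\le\alpha\,(\mathbb E\|v\|^2)^{1/2}\le\alpha .$$

By symmetry of $D$, $-\mathbb E\langle v^\circ,D\eta''\rangle\le\alpha\,\mathbb E\|\eta''\|$. Adding the two estimates gives

$$R\le\mathbb E\big[g+\tfrac14d^2+\alpha(\nu+g-u)_+\big]. \tag{14}$$

*4) Comparison.* Inequalities (13) and (14) are incompatible if, at every index,

$$(r-\tfrac14)d^2+g\,(r-(r-1)u)\ge\alpha(\nu+g-u)_+ .$$

The left side is nonnegative, so the positive part can be dropped. Divide by $\alpha$ and use $(r-\frac14)/\alpha\ge r$. It remains to prove

$$b+cg\ge\nu,\qquad\text{where}\quad b=rd^2+u,\quad c=r-(r-1/r)u>0.$$

By (12) and the Cauchy–Schwarz inequality, $\nu+c(1-g)\le\sqrt{1+c^2}$. It is therefore enough to show that $b>0$ and $b(b+2c)\ge1$.

With $s=ru\le r$, we have $rb=s^2-s+1\ge3/4$ and

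$$r^2\,b(b+2c)=(s^2-s+1)\Big(r^2+(r-s)^2+1-s+\frac{2s}r\Big).$$

If $1\le s\le r$, the right side is at least
$$s(r^2+1-s)=r^2+(s-1)(r^2-s)\ge r^2 .$$
If $s\le1$, it is at least $\frac34\big(r^2+(r-1)^2+2/r\big)$. This is at least $r^2$, by direct computation for $r=2$, and because $(r-1)^2\ge4r^2/9$ for $r\ge3$. ∎

### B. Proof of Theorem 5(b)

The case $\mu=0$ is trivial. As observed in [8], projecting out one atom and renormalizing leaves a coherence of at most $(\mu+\mu^2)/(1-\mu^2)=\mu/(1-\mu)$. After $q\le r-1$ projections, the inverse coherence is therefore at least

$$\frac1\mu-q>2k-r-q\ge(k-q)-1+\frac{k-q}{r-q}.$$

The last step uses $(k-q)/(r-q)\le k-r+1$. This is the hypothesis of part (a) for the projected dictionary, with parameters $(k-q,r-q)$. Hence (4) holds, and Theorem 3 applies. ∎

## Appendix D. Proof of the restricted isometry conditions

As in [5], we compare the score of the wrong atom with an average of true scores. The gain comes from treating the direction of the wrong atom separately and, for large $r$, from using the trace of the Gram matrix.

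**Lemma 4.** *Let $\delta<1$ and let $U\subseteq V_Q$ have dimension $s\ge1$. Suppose that $c=\|P_U\tilde b_j\|\ge\|P_U\tilde b_i\|$ for all $i\in Q^\star\setminus Q$. Then there is $\lambda\in[1-\delta,1]$ such that*

$$c^2\le\frac{\delta(\lambda-1+\delta)}\lambda\le\delta^2,\qquad(k-q)c^2\ge\lambda+(s-1)(1-\delta). \tag{15}$$

*Proof.* Let $\tilde A$ gather the vectors $\tilde a_i$, $i\in Q^\star\setminus Q$. The Gram matrix of $[\tilde A,\tilde a_j]$ is a Schur complement of that of $[A_{Q^\star},a_j]$. Its inverse is a principal submatrix of the inverse of the latter, so its spectrum lies in $[1-\delta,1+\delta]$.

We have $c>0$. Write the unit vector $y=P_U\tilde b_j/c$ as $\tilde A\xi$. Put $\lambda_0=\|\xi\|^{-2}\ge1-\delta$ and $\beta=\|\tilde a_j\|^2\le1$. Compressing the Gram matrix to the orthonormal vectors $(\xi/\|\xi\|,0)$ and $(0,1)$ gives

$$S=\begin{bmatrix}\lambda_0&c\sqrt{\lambda_0\beta}\\ c\sqrt{\lambda_0\beta}&\beta\end{bmatrix},$$

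whose spectrum also lies in $[1-\delta,1+\delta]$. From $\det(S-(1-\delta)I)\ge0$ we obtain

$$c^2\le\Big(1-\frac{1-\delta}{\lambda_0}\Big)\Big(1-\frac{1-\delta}\beta\Big)\le\delta\Big(1-\frac{1-\delta}{\lambda_0}\Big).$$

Moreover, $1-c^2=\det S/(\lambda_0\beta)\ge4\det S/(\mathrm{tr}\,S)^2\ge1-\delta^2$. The first part of (15) follows with $\lambda=\min(\lambda_0,1)$.

Complete $y=y_1$ to an orthonormal basis $y_1,\dots,y_s$ of $U$. Since $\|\tilde a_i\|\le1$,

$$(k-q)c^2\ge\sum_{i\in Q^\star\setminus Q}\|P_U\tilde a_i\|^2=\sum_{l=1}^s\|\tilde A^ty_l\|^2 .$$

The first term is at least $\lambda_0$, because $\langle\xi,\tilde A^ty\rangle=1$. Each of the others is at least $1-\delta$, because $y_l\in\mathrm{span}(\tilde A)$. ∎

Define
$$\varphi_{k,r}(\delta,\lambda)=k\delta(\lambda-1+\delta)-\lambda\big(\lambda+(r-1)(1-\delta)\big).$$
Then (15) implies $\varphi_{k-q,s}(\delta,\lambda)\ge0$.

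**Lemma 5.** *Let $k\ge2r$ and $\Delta=\Delta(k,r)$. If $0\le\delta<\Delta$, then $\varphi_{k,r}(\delta,\lambda)<0$ for all $\lambda\in[1-\delta,1]$. Moreover, there is $\lambda^\star\in[1-\Delta,1]$ such that $\varphi_{k,r}(\delta,\lambda^\star)>0$ for all $\delta>\Delta$.*

*Proof.* For fixed $\lambda\in(0,1]$, $\varphi_{k,r}$ is strictly increasing in $\delta\ge1-\lambda$. It therefore suffices to show that

$$\varphi_{k,r}(\Delta,\lambda)=-\lambda^2+\big(k\Delta-(r-1)(1-\Delta)\big)\lambda-k\Delta(1-\Delta)$$

is nonpositive for $\lambda\le1$ and has a root $\lambda^\star\in[1-\Delta,1]$.

For $(k,r)=(2,1)$, $(3,1)$ and $(4,2)$, this polynomial equals $-(\lambda-\lambda^\star)^2$. The respective values of $\lambda^\star$ are $2/3$, $6/7$ and $(5\Delta-1)/2\approx0.98$.

In the other cases $k\Delta^2=1+(r-1)(1-\Delta)$, so the roots are $\lambda^\star=1$ and $k\Delta(1-\Delta)$. We check that the second root is at least 1.

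- If $r=1$, then $k\ge4$ and the root is $\sqrt k-1\ge1$.
- If $r\ge2$, then $k\ge5$. The polynomial $kx^2+(r-1)x-r$ is at least $(5r-6)/9>0$ at $x=2/3$, so $k^{-1/2}\le\Delta\le2/3$. By concavity, $k\Delta(1-\Delta)\ge\min(\sqrt k-1,\,2k/9)\ge1$. ∎

*Proof of Theorem 6.* Both hypotheses imply $\delta<1$.

(a) Suppose that $\mathrm{ERC}_r$ fails on a subspace $U$, and apply Lemma 4 with $Q=\emptyset$ and $s=r$. If $k\ge2r$, Lemma 5 gives $\delta\ge\Delta(k,r)$. If $k\le2r-1$, we use instead

$$k\delta^2\ge kc^2\ge\sum_{i\in Q^\star}\|P_Ua_i\|^2=k-\mathrm{tr}\big((P_V-P_U)A_{Q^\star}A_{Q^\star}^t\big)\ge k-(k-r)(1+\delta).$$

This reads $(k\delta-r)(1+\delta)\ge0$, so $\delta\ge r/k$. In both cases the hypothesis is contradicted.

(b) Let $k'=k-r+1\ge3$, and suppose that (4) fails for some $Q$. Put $s=r-q$, so that $k-q=k'+s-1$. Since $\delta<\Delta(k',1)\le4/7$, Lemma 4 gives $c^2\le\delta^2\le1-\delta$. The second part of (15) then yields $k'c^2\ge\lambda$. With the first part, we obtain $\varphi_{k',1}(\delta,\lambda)\ge0$, which contradicts Lemma 5. Hence (4) holds, and Theorem 3 applies. ∎
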